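# A Level-Set Proof of Fast Bounds for Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang & Zhang (2025) bound the risk of a multi-label predictor with a smooth base loss by twice its empirical risk plus a term of order $\widetilde O(1/n)$, in which the number of labels appears only inside logarithms. Their proof combines fat-shattering estimates, Dudley's chaining and a fixed-point theorem for local Rademacher complexities. We give a short, self-contained proof that bounds each level set of the loss with a single cover and then integrates over the level. It gives smaller constants and fewer logarithms, and it applies to every class that satisfies the complexity estimate on which the original proof rests. That estimate can fail when each label has its own norm constraint. In this case we prove the stated bound for Hamming loss. For Subset and Ranking loss we show that it is false, and we determine the correct dependence on the number of labels up to logarithms.

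## 1. Introduction

In multi-label learning, an instance may carry any subset of $c$ labels, and $c$ is often comparable to the sample size $n$. A useful generalization bound should therefore 1) grow slowly with $c$, and 2) decay quickly with $n$. The main theorem of Zhang & Zhang (2025), their Theorem 5.5, addresses both requirements. For Hamming, Subset and Ranking loss with a $\gamma$-smooth base loss, it states that with probability at least $1-\delta$, every $\boldsymbol f$ in the class satisfies

$$
R(\boldsymbol f)\le 2\widehat R_D(\boldsymbol f)+\frac{48M(\log\frac1\delta+6\log\log n)}{n}
+\frac{C\bar\gamma(B+1)^2\big(2+4\log_2(4Bn^{3/2}c)\log_2(\sqrt nB)\big)^2}{n}. \tag{1}
$$

Here $M$ bounds the loss, $B$ bounds the outputs, and $C=3\cdot48^2\cdot106$. Throughout, $\bar\gamma=\gamma$ for Hamming and Subset loss, and $\bar\gamma=4\gamma$ for Ranking loss.

Our proof starts from one observation. To distinguish a loss above $t$ from a loss below $2t/3$, it suffices to know the outputs to accuracy about $\sqrt{t/\gamma}$. A cover at this accuracy has log-cardinality $\widetilde O(\gamma B^2/t)$, so level $t$ costs $\widetilde O(\gamma B^2/(nt))$. The risk is an integral over levels, and integrating $1/t$ costs one logarithm. Our contributions are as follows.

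- We prove (1) without chaining, local Rademacher complexities, sub-root functions or concentration theorems for empirical processes.
- We remove the $\log\log n$ term. We also reduce the four logarithmic factors in (1) to two for norm-constrained classes and three for general classes.
- We identify one case in which (1) is false, namely Subset and Ranking loss under separate norm constraints on the labels. There an extra factor $c$ is sufficient and, up to logarithms, necessary.

## 2. Related Work

Srebro et al. (2010) obtained $\widetilde O(1/n)$ bounds for smooth scalar losses. They bound a local Rademacher complexity through fat-shattering and chaining, and then apply the localization theorem of Bousquet (2002). Reeve & Kabán (2020) extended this argument to vector outputs through the projection class. Their bound has three logarithmic factors and also interpolates between slow and fast rates. Zhang & Zhang (2025) follow the same route for the three losses considered here. These are the closest earlier proofs that we know.

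Reducing a loss to its level sets goes back to Vapnik (1998); see also Koltchinskii & Mendelson (2015). Cortes et al. (2021) combine this reduction with relative margin bounds in the style of Bartlett (1998), using one fixed margin at all levels. We let the margin grow with the level. The resulting balance, with coarse nets for large values and fine nets for small ones, appears in the restricted isometry proofs of Bourgain (2014) and Haviv & Regev (2016). At each level we use the classical double sample with an offset exponential moment, as in Liang et al. (2015).

Our covering estimates are known in substance, and we include their short proofs. The perceptron cover is due to Zhang (2002), and Lei et al. (2019) applied it to vector outputs. For general classes we adapt the halving argument of Alon et al. (2021), which rests on a counting inequality of Pajor (1985), to obtain a bound like that of Alon et al. (1997). Aiyer et al. (2026) also derive $\ell_\infty$ covers from the result of Alon et al. (2021). The comparison between shattering and Rademacher complexity follows Srebro et al. (2010).

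## 3. Preliminaries

Let $[n]=\{1,\dots,n\}$. The dataset $D$ consists of $n$ independent examples $z_i=(\boldsymbol x_i,\boldsymbol y_i)$ from a distribution $P$ on $\mathcal X\times\{-1,+1\}^c$.

### 3.1. Multi-Label Learning

Let $\mathcal F$ be a class of functions $\boldsymbol f=(f_1,\dots,f_c):\mathcal X\to\mathbb R^c$. For a loss $\ell$, write $\ell_{\boldsymbol f}(z)=\ell(\boldsymbol f(\boldsymbol x),\boldsymbol y)$ and

$$
R(\boldsymbol f)=\mathbb E\,\ell_{\boldsymbol f}(z),\qquad
\widehat R_D(\boldsymbol f)=\frac1n\sum_{i=1}^n\ell_{\boldsymbol f}(z_i),\qquad
\Delta=\sup_{\boldsymbol f\in\mathcal F}\big(R(\boldsymbol f)-2\widehat R_D(\boldsymbol f)\big).
$$

As usual, suprema are assumed measurable, which is automatic for countable classes.

The class studied by Zhang & Zhang (2025) has $f_j(\boldsymbol x)=\langle\boldsymbol w_j,\phi_j(\boldsymbol x)\rangle$, with a constraint on $\boldsymbol w=(\boldsymbol w_1,\dots,\boldsymbol w_c)$. For fixed feature maps with $\|\phi_j(\boldsymbol x)\|\le A$, we call this class **coupled** if the constraint is $\|\boldsymbol w\|_F\le\Lambda$, and **decoupled** if it is $\max_j\|\boldsymbol w_j\|\le\Lambda$. In both cases $B=\Lambda A$.

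### 3.2. Related Evaluation Metrics

Given a base loss $\ell_b$ and scores $\boldsymbol u\in\mathbb R^c$, the three losses are:

**Hamming Loss**: $\ell_H(\boldsymbol u,\boldsymbol y)=\frac1c\sum_{j}\ell_b(u_j,y_j)$.

**Subset Loss**: $\ell_S(\boldsymbol u,\boldsymbol y)=\max_{j}\ell_b(u_j,y_j)$.

**Ranking Loss**: $\ell_R(\boldsymbol u,\boldsymbol y)$ is the average of $\ell_b(u_p-u_q)$ over the pairs with $y_p=+1$ and $y_q=-1$. It is zero if there is no such pair.

### 3.3. Related Complexity Measures

**Definition 3.1** (Covering number). Given $\boldsymbol x_1,\dots,\boldsymbol x_{2n}$, an *$\epsilon$-cell* is a subset of $\mathcal F$ in which any two members $\boldsymbol f,\boldsymbol g$ satisfy $|f_j(\boldsymbol x_i)-g_j(\boldsymbol x_i)|\le\epsilon$ for all $i,j$. Let $N(\epsilon)$ be the least $N$ such that, for every choice of $2n$ inputs, $\mathcal F$ is a union of at most $N$ such cells.

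**Definition 3.2** (Worst-case Rademacher complexity). With independent uniform signs $\sigma_k$, the complexity of the projection class is

$$
\widetilde\Re_{m}(\mathcal P(\mathcal F))=\sup_{(j_k,\boldsymbol x_k)_{k\le m}\in([c]\times\mathcal X)^m}\ \mathbb E\sup_{\boldsymbol f\in\mathcal F}\frac1m\sum_{k=1}^m\sigma_kf_{j_k}(\boldsymbol x_k).
$$

By a **general** class we mean any class, with no linear structure required, such that $|f_j|\le B$ and

$$
\widetilde\Re_{nc}(\mathcal P(\mathcal F))\le B/\sqrt{nc}. \tag{2}
$$

This is inequality (8) of Zhang & Zhang (2025). Their proof of (1) uses no other property of the class.

## 4. Fast Bounds for Smooth Base Losses

We first state the two assumptions of the original theorem. We then give a level-set inequality and a covering estimate, which together yield the bound. All proofs are in the appendix.

**Assumption 4.1.** Every $\boldsymbol f\in\mathcal F$ takes values in $[-B,B]^c$, and $\ell\le M$ on $[-B,B]^c\times\{-1,+1\}^c$.

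**Assumption 4.2.** As a function of its real argument, $\ell_b$ is nonnegative and has a $\gamma$-Lipschitz derivative.

The following lemma contains the probabilistic part of the proof.

**Lemma 4.3** (Level-set inequality). *Let Assumptions 4.1 and 4.2 hold, and let $\ell$ be any of the three losses. If $\tau>0$ and*

$$
\Gamma\ \ge\ \tau+\frac5n\int_\tau^\infty\ln N\Big(\sqrt{t/(18\bar\gamma)}\Big)\,dt,
$$

*then $\mathbb E\exp\big(\frac{n(\Delta-\Gamma)}{5M}\big)\le1$. In particular, $\Delta\le\Gamma+\frac{5M}{n}\ln\frac1\delta$ with probability at least $1-\delta$.*

**Lemma 4.4** (Covers). *For $\epsilon>8B/\sqrt n$ we have $\ln N(\epsilon)\le\kappa B^2/\epsilon^2$, where*

*(a) $\kappa=4\ln(4nc+1)$ for a coupled class, and $\kappa=4c\ln(4nc+1)$ for a decoupled class;*

*(b) $\kappa=100\log_2^2(2nc)$ for a general class.*

Substituting the second lemma into the first gives the main result.

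**Theorem 4.5.** *Let Assumptions 4.1 and 4.2 hold, and let $0<\delta<1$. With probability at least $1-\delta$, every $\boldsymbol f\in\mathcal F$ satisfies*

$$
R(\boldsymbol f)\le2\widehat R_D(\boldsymbol f)+\frac{90\bar\gamma B^2(13+\kappa\ln n)}{n}+\frac{5M\ln\frac1\delta}{n},
$$

*where $\kappa$ is given by the following table.*

| Case | Class | Loss | $\kappa$ |
|---|---|---|---|
| (i) | coupled | Hamming, Subset, Ranking | $4\ln(4nc+1)$ |
| (ii) | general | Hamming, Subset, Ranking | $100\log_2^2(2nc)$ |
| (iii) | decoupled | Hamming | $4\ln(4n+1)$ |
| (iv) | decoupled | Subset, Ranking | $4c\ln(4nc+1)$ |

**Corollary 4.6.** *Let $n\ge3$ and $\sqrt nB\ge1$. In cases (i)–(iii), the bound (1) holds with its printed constants.*

*Remark 4.7.* The two numerical conditions only ensure that the logarithms in (1) are nonnegative. The original proof needs $\sqrt nB>6$ for its chaining depth to be nonnegative, and for $\sqrt nB<1$ the squared factor in (1) can vanish. Thus case (ii) alone recovers everything that the original argument establishes. Case (iii) lies outside that argument, and its bound does not involve $c$ at all.

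*Remark 4.8.* The original proof imports a fat-shattering bound, a covering theorem, Dudley's inequality and Bousquet's localization theorem. For norm-constrained classes, the proof here uses Taylor's, Jensen's and Markov's inequalities and a count of perceptron updates. Case (ii) replaces that count by a short induction and the scalar Khintchine inequality. Covers at different scales are never linked, and the class is never restricted to functions of small risk.

## 5. Lower Bounds for Decoupled Classes

We now explain why Corollary 4.6 must exclude case (iv). Zhang & Zhang (2025) assert (2) for the decoupled class. Their calculation evaluates

$$
\sup_{\max_j\|\boldsymbol w_j\|\le\Lambda}\ \sum_{i,j}\sigma_{ij}\langle\boldsymbol w_j,\phi_j(\boldsymbol x_i)\rangle
$$

as $\Lambda\|\sum_{i,j}\sigma_{ij}\phi_j(\boldsymbol x_i)\|$. Since the $\boldsymbol w_j$ vary separately, the value is $\Lambda\sum_j\|\sum_i\sigma_{ij}\phi_j(\boldsymbol x_i)\|$, whose mean can be larger by a factor $\sqrt c$. For Subset and Ranking loss, this affects the conclusion as well.

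**Proposition 5.1.** *Let $2\le c\le2n$. For each of Subset and Ranking loss, there are a decoupled class, a squared base loss and a distribution, with $B=1$, $\gamma=2$ and $M=9$, such that with probability at least $1/3$ some $\boldsymbol f\in\mathcal F$ has*

$$
\widehat R_D(\boldsymbol f)=0\qquad\text{and}\qquad R(\boldsymbol f)\ge\frac{c-1}{8n}.
$$

*Remark 5.2.* Take $c=2n$ and $\delta=1/4$. The risk above is at least $1/8$, while the right side of (1) tends to zero as $n\to\infty$. Hence (1) is false in case (iv). The proposition also shows that the order $c/n$ in Theorem 4.5(iv) is optimal up to logarithms.

## 6. Discussion

The proof takes advantage of the factor $2$ in front of the empirical risk, which we split as $\frac32\cdot\frac43$. The first factor pays for the gap between the levels $t$ and $2t/3$, so that one cover suffices at each level. The second makes the exponential moment of each cell at most one, so that no variance estimate is needed.

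The argument therefore does not directly give the $\widetilde O(1/\sqrt n)$ bounds with leading constant one that Zhang & Zhang (2025) state separately, in their Theorem 4.4 and for Macro-Averaged AUC. We do not reprove those results. Proposition 5.1 shows that their Theorem 4.4 also fails in case (iv).

## 7. Conclusion

The fast bound for smooth multi-label losses follows by integrating a margin bound whose margin is proportional to the level. This proves the bound of Zhang & Zhang (2025) whenever their complexity estimate holds, and also for Hamming loss on decoupled classes. For the other two losses on decoupled classes, the correct order is $c/n$ up to logarithms.

## A. Appendix

### A.1. Appendix Outline

- Section A.2 records the one consequence of smoothness that we use.
- Section A.3 proves Lemmas 4.3 and 4.4, Theorem 4.5 and Corollary 4.6.
- Section A.4 proves Proposition 5.1.

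### A.2. Preliminaries

Apply Taylor's inequality $\ell_b(s+h)\le\ell_b(s)+h\ell_b'(s)+\gamma h^2/2$ with the increments $h$ and $-3h$. The linear terms cancel, and nonnegativity gives

$$
3\ell_b(s+h)\le3\ell_b(s+h)+\ell_b(s-3h)\le4\ell_b(s)+6\gamma h^2.
$$

This inequality passes to averages and maxima. When $\boldsymbol u$ is replaced by $\boldsymbol v$, a difference $u_p-u_q$ changes by at most $2\|\boldsymbol u-\boldsymbol v\|_\infty$. Hence all three losses satisfy

$$
\ell(\boldsymbol v,\boldsymbol y)\le\tfrac43\,\ell(\boldsymbol u,\boldsymbol y)+2\bar\gamma\|\boldsymbol u-\boldsymbol v\|_\infty^2. \tag{3}
$$

### A.3. Fast Bounds for Smooth Base Losses

#### A.3.1. Proof of Lemma 4.3

**Proof Sketch**: At a fixed level, each cell can be replaced by a single set of examples, and random swaps bound its exponential moment by one. Jensen's inequality then combines the levels.

For $t>0$, put $\epsilon_t=\sqrt{t/(18\bar\gamma)}$ and

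$$
W_t=\sup_{\boldsymbol f\in\mathcal F}\Big(nP(\ell_{\boldsymbol f}>t)-\frac43\sum_{i=1}^n\mathbf 1\big[\ell_{\boldsymbol f}(z_i)>\tfrac23t\big]\Big).
$$

**Step 1**: We show that $\mathbb E\,e^{W_t/5}\le N(\epsilon_t)$.

Let $z_1',\dots,z_n'$ be an independent copy of $D$. Since $nP(\ell_{\boldsymbol f}>t)$ is the mean of $\sum_i\mathbf 1[\ell_{\boldsymbol f}(z_i')>t]$, Jensen's inequality gives

$$
\mathbb E\,e^{W_t/5}\le\mathbb E\sup_{\boldsymbol f\in\mathcal F}\prod_{i=1}^n\exp\Big(\tfrac15\mathbf 1[\ell_{\boldsymbol f}(z_i')>t]-\tfrac4{15}\mathbf 1\big[\ell_{\boldsymbol f}(z_i)>\tfrac23t\big]\Big). \tag{4}
$$

The joint law is unchanged if each pair $(z_i,z_i')$ is swapped independently with probability $1/2$. It therefore suffices to fix the $2n$ examples and bound the average over the swaps.

Cover $\mathcal F$ by at most $N(\epsilon_t)$ cells of width $\epsilon_t$ on these examples. For a given cell, let $E$ be the set of examples at which some member of the cell has loss above $t$. Neither the cell nor $E$ depends on the swaps. If $\boldsymbol f$ is in the cell and $z\in E$, then (3) gives $t<\frac43\ell_{\boldsymbol f}(z)+\frac t9$, that is, $\ell_{\boldsymbol f}(z)>\frac23t$. So on the $2n$ examples, every member of the cell satisfies

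$$
\mathbf 1[\ell_{\boldsymbol f}>t]\le\mathbf 1_E\le\mathbf 1\big[\ell_{\boldsymbol f}>\tfrac23t\big].
$$

The supremum in (4), restricted to this cell, is thus at most

$$
\prod_{i=1}^n\exp\Big(\tfrac15\mathbf 1_E(z_i')-\tfrac4{15}\mathbf 1_E(z_i)\Big).
$$

These factors are independent under the swaps. According as $E$ contains neither, both or exactly one of $z_i,z_i'$, the $i$-th factor has mean

$$
1,\qquad e^{-1/15},\qquad\text{or}\qquad\tfrac12\big(e^{1/5}+e^{-4/15}\big)<\tfrac12(1.23+0.77)=1.
$$

Each cell therefore contributes at most one, and summing over the cells proves the claim.

**Step 2**: We integrate over $t$.

We may assume $\tau<M$, since otherwise $\Delta\le M\le\Gamma$. For every $\boldsymbol f$,

$$
R(\boldsymbol f)\le\tau+\int_\tau^MP(\ell_{\boldsymbol f}>t)\,dt,
\qquad
2\ell_{\boldsymbol f}(z_i)=\frac43\int_0^\infty\mathbf 1\big[\ell_{\boldsymbol f}(z_i)>\tfrac23t\big]\,dt.
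$$

Hence $n\Delta\le n\tau+\int_\tau^MW_t\,dt$. Set $V_t=W_t/5-\ln N(\epsilon_t)$ for $t>\tau$, and $V_t=0$ for $t\le\tau$. Then $n(\Delta-\Gamma)/5\le\int_0^MV_t\,dt$, and $\mathbb E\,e^{V_t}\le1$ by Step 1. Jensen's inequality on $[0,M]$ gives

$$
\mathbb E\exp\Big(\frac{n(\Delta-\Gamma)}{5M}\Big)\le\frac1M\int_0^M\mathbb E\,e^{V_t}\,dt\le1.
$$

The probability bound follows from Markov's inequality. ∎

#### A.3.2. Proof of Lemma 4.4

**Proof Sketch**: In both parts, a cell is described by a short list of choices. In (a), each choice reduces a squared distance. In (b), each choice halves the number of shattered sets.

Fix inputs $\boldsymbol x_1,\dots,\boldsymbol x_{2n}$.

**Part (a).** Let $\psi_{ij}$ be the matrix whose $j$-th column is $\phi_j(\boldsymbol x_i)$ and whose other columns vanish. Then $f_j(\boldsymbol x_i)=\langle\boldsymbol w,\psi_{ij}\rangle$ and $\|\psi_{ij}\|_F\le A$.

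Given $\boldsymbol w$, start from $\boldsymbol v=0$. While some $\psi\in\{\pm\psi_{ij}\}$ has $\langle\boldsymbol w-\boldsymbol v,\psi\rangle>\epsilon/2$, add $\frac{\epsilon}{2A^2}\psi$ to $\boldsymbol v$. Each update lowers $\|\boldsymbol w-\boldsymbol v\|_F^2$ by more than

$$
\frac{\epsilon^2}{2A^2}-\frac{\epsilon^2}{4A^2}=\frac{\epsilon^2}{4A^2}.
$$

For a coupled class, the process therefore stops within $T=\lfloor4B^2/\epsilon^2\rfloor$ updates. Each update has $4nc$ possible values, so there are at most $(4nc+1)^T$ possible final matrices $\boldsymbol v$. The functions with the same final $\boldsymbol v$ form an $\epsilon$-cell, because their outputs are within $\epsilon/2$ of $\langle\boldsymbol v,\psi_{ij}\rangle$. For a decoupled class, $\|\boldsymbol w\|_F^2\le c\Lambda^2$, and the same argument applies with $T=\lfloor4cB^2/\epsilon^2\rfloor$.

**Part (b).** This part is needed only for case (ii).

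A *test* is a triple $q=(i,j,r)$ with $i\in[2n]$, $j\in[c]$, $r\in\{-B,-B+\frac\epsilon2,-B+\epsilon,\dots\}$ and $r+\frac\epsilon2\le B$. A function is *low* on $q$ if $f_j(\boldsymbol x_i)\le r$, and *high* if $f_j(\boldsymbol x_i)\ge r+\frac\epsilon2$. If two functions differ by more than $\epsilon$ at some $(i,j)$, then on some test one is low and the other is high. The number $Q$ of tests is at most $2nc\cdot4B/\epsilon\le n^{3/2}c$, so $Q+1\le(2nc)^{3/2}$.

A subclass $\mathcal G$ *shatters* a set of tests if its members realize every high/low pattern on that set. Let $s(\mathcal G)$ count the shattered sets, including the empty set when $\mathcal G\ne\emptyset$.

**Step 1**: We show by induction on $k\ge0$ that if $s(\mathcal G)<2^{k+1}$, then $\mathcal G$ is a union of at most $(Q+1)^k$ cells.

Let $\mathcal G_q^+$ and $\mathcal G_q^-$ consist of the members that are high and low on $q$, respectively. A set shattered by either of them omits $q$ and is shattered by $\mathcal G$. If both shatter it, then $\mathcal G$ also shatters its union with $\{q\}$. Thus

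$$
s(\mathcal G_q^+)+s(\mathcal G_q^-)\le s(\mathcal G).
$$

For each $q$, select one of these two subclasses with $s<2^k$. The members of $\mathcal G$ outside all selected subclasses form one cell, since no test separates them. If $k=0$, the selected subclasses are empty. Otherwise, induction gives at most $1+Q(Q+1)^{k-1}\le(Q+1)^k$ cells in total.

**Step 2**: We bound $s(\mathcal F)$ using (2).

We use Khintchine's inequality: a sum $S$ of $p$ independent uniform signs has $\mathbb E|S|\ge\sqrt{p/2}$ (Szarek, 1976).

Suppose that $\mathcal F$ shatters $m$ tests $(i_a,j_a,r_a)$, where $1\le m\le nc$. Form a sample of size $nc$ consisting of $m$ blocks, in which block $a$ repeats $(j_a,\boldsymbol x_{i_a})$ at least $\lfloor nc/m\rfloor\ge nc/(2m)$ times. Let $S_a$ be the sum of the signs in block $a$. Choose $\boldsymbol f$ to be high on test $a$ when $S_a\ge0$, and low otherwise. Then

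$$
S_a\big(f_{j_a}(\boldsymbol x_{i_a})-r_a-\tfrac\epsilon4\big)\ge\tfrac\epsilon4|S_a|.
$$

Sum over $a$ and take expectations. Since $\mathbb ES_a=0$, inequality (2) yields

$$
B\sqrt{nc}\ge\frac\epsilon4\sum_{a=1}^m\mathbb E|S_a|\ge\frac\epsilon8\sqrt{mnc}.
$$

Hence $m\le64B^2/\epsilon^2<n$. In particular, no set of size $nc$ is shattered, and so no larger set is. It follows that $s(\mathcal F)\le(Q+1)^{64B^2/\epsilon^2}$. Step 1 with $k=\lfloor\log_2s(\mathcal F)\rfloor$ now covers $\mathcal F$ by a number of cells whose natural logarithm is at most

$$
\frac{64B^2}{\epsilon^2}\log_2(Q+1)\ln(Q+1)\le\frac{144(\ln2)B^2}{\epsilon^2}\log_2^2(2nc)\le\frac{100B^2}{\epsilon^2}\log_2^2(2nc).\qquad∎
$$

#### A.3.3. Proof of Theorem 4.5

Take $\tau=1152\bar\gamma B^2/n$, so that $\epsilon_t>8B/\sqrt n$ for $t>\tau$. For $t\ge n\tau$ we have $\epsilon_t\ge2B$, and so $N(\epsilon_t)=1$. By Lemma 4.4,

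$$
\tau+\frac5n\int_\tau^\infty\ln N(\epsilon_t)\,dt
\le\tau+\frac5n\int_\tau^{n\tau}\frac{18\bar\gamma\kappa B^2}{t}\,dt
\le\frac{90\bar\gamma B^2(13+\kappa\ln n)}{n}=:\Gamma.
$$

Lemma 4.3 now proves cases (i), (ii) and (iv).

In case (iii), we have $\Delta\le\frac1c\sum_j\Delta_j$, where $\Delta_j$ is the corresponding supremum for the single-label loss $\ell_b(f_j(\boldsymbol x),y_j)$. This loss is at most $M$, as one sees by applying Assumption 4.1 to constant score and label vectors. Each single-label class is a coupled class with $c=1$. With $\kappa=4\ln(4n+1)$, convexity and Lemma 4.3 give

$$
\mathbb E\exp\Big(\frac{n(\Delta-\Gamma)}{5M}\Big)\le\frac1c\sum_{j=1}^c\mathbb E\exp\Big(\frac{n(\Delta_j-\Gamma)}{5M}\Big)\le1.
$$

Markov's inequality completes the proof. ∎

#### A.3.4. Proof of Corollary 4.6

For $n\ge3$, our term containing $M$ is at most the corresponding term of (1). Put $u=\log_2(\sqrt nB)\ge0$ and $\lambda=\log_2(4Bn^{3/2}c)\ge\log_2(2nc)$. The last term of (1) is $C\bar\gamma(B+1)^2(2+4\lambda u)^2/n$, where $C=732672$.

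Suppose first that $u\ge1$. In cases (i)–(iii) we have $\kappa\le100\lambda^2$. Moreover,

$$
B^2\ln n=2B^2\ln(\sqrt nB)+B^2\ln(B^{-2})\le2B^2u+1\le2(B+1)^2u^2.
$$

Hence $90B^2(13+\kappa\ln n)\le19170(B+1)^2\lambda^2u^2$, and Theorem 4.5 implies (1).

If $0\le u<1$, apply Lemma 4.3 directly with $\Gamma=\tau=72\bar\gamma B^2$. The integral vanishes because $\epsilon_\tau=2B$. Since $\Gamma<288\bar\gamma/n$, the bound (1) follows again. ∎

### A.4. Lower Bounds for Decoupled Classes

#### A.4.1. Proof of Proposition 5.1

Let $\mathcal X=\{\boldsymbol e_1,\dots,\boldsymbol e_c\}$ be the standard basis of $\mathbb R^c$, and take $\phi_j(\boldsymbol x)=\boldsymbol x$ and $\Lambda=A=1$. Give each of $\boldsymbol e_2,\dots,\boldsymbol e_c$ probability $1/(2n)$, and give the remaining mass to $\boldsymbol e_1$. The only relevant label of $\boldsymbol e_k$ is $k$. Use $\ell_b(s,y)=(s-\frac{1+y}2)^2$ for Subset loss and $\ell_b(s)=(1-s)^2$ for Ranking loss. Both assumptions hold with $B=1$, $\gamma=2$ and $M=9$.

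Given $D$, set $\boldsymbol w_j=\boldsymbol e_j$ if $\boldsymbol e_j$ occurs in $D$, and $\boldsymbol w_j=0$ otherwise. Both losses are then $0$ on observed inputs and $1$ on unobserved inputs. Thus $\widehat R_D(\boldsymbol f)=0$ and $R(\boldsymbol f)\ge(c-1)U/(2n)$, where $U\in[0,1]$ is the fraction of $\boldsymbol e_2,\dots,\boldsymbol e_c$ that are unobserved.

By Bernoulli's inequality, $\mathbb EU=(1-\frac1{2n})^n\ge\frac12$. Also $\mathbb EU\le\frac14+\frac34\Pr(U\ge\frac14)$. Therefore $U\ge\frac14$ with probability at least $\frac13$, and on this event $R(\boldsymbol f)\ge(c-1)/(8n)$. ∎
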